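\documentclass[12pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\dn}{\partial_\nu}
\newcommand{\bd}{\partial\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\jump}{\rightsquigarrow}

\begin{document}
\title[Switching Boundary Control for the Wave Equation]
{Switching Boundary Control for the Wave Equation: A Normal Ray Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the wave equation in a smooth bounded domain of $\R^d$, $d\ge2$, without contacts of infinite order. Dirichlet controls act on $m$ open portions of the boundary, only one of which may be active at each time. If the union of the portions satisfies the geometric control condition in time $T_0$, we prove that every state in $L^2\times H^{-1}$ can be steered exactly to every other in time $240\,mT_0$, with a measurable switching law depending on the two states. A single law serves all the states in $H^s\times H^{s-1}$, $0<s<1/2$. For the ball, the linear growth in $m$ is optimal. For $d\ge3$ we construct a convex domain and two such portions for which no single law serves the whole of $L^2\times H^{-1}$, in any time.
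\end{abstract}

\maketitle

\section{INTRODUCTION}
The exact controllability of the wave equation from a fixed portion of the boundary is well understood, through the multiplier method \cite{Lions} and the geometric control condition \cite{BLR}. Motivated by structures in which the same actuator cannot work for long, Agresti, Andreucci and Loreti \cite{AAL1,AAL2} studied controls which alternate among several portions $\Gamma_j$. In their multidimensional results each $\Gamma_j$ is a multiplier region $\{(x-x_j)\cdot\nu>0\}$, so that it would control the wave by itself if it were left active long enough. This leaves open the question of which families can be used. The union of the portions must control the wave. Is anything more needed, if only one portion may act at a time?

This is the switching control problem of Zuazua \cite{Zuazua}. It has been solved for classes of finite dimensional and parabolic systems by means of analyticity in time \cite{Zuazua,CES}; for the vibrating string see \cite{Gugat,AAL2}. For waves in dimension $d\ge2$, Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LLTT} proved observability from open space-time sets which catch all the rays. One then has to find such a set, and Letrouit \cite{Letrouit} showed that this may be impossible with a small and slow interior ball. Fast switching is a classical way of approximating relaxed controls (see e.g.\ \cite{HS}). De Hoop, Kykk\"anen and Tr\'elat \cite{HKT} recently applied it to small moving caps on the boundary of a ball, obtaining estimates on finite spectral windows and a Ces\`aro estimate as $T\to\infty$. To our knowledge, no exact result in finite time was available for general families of boundary portions.

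We show that, in the smooth setting of \cite{BLR}, the geometric control condition for the union is enough, however many and however small the portions are. The control time is at most proportional to their number, and one measurable switching law serves any given compact set of data (Theorem \ref{t:main} and Corollary \ref{c:control}). Compactness cannot be dropped: for $d\ge3$ there is a convex domain with two portions for which every switching law, however fast, misses a ray (Theorem \ref{t:counter}). In particular, the positive result cannot be obtained by catching all the rays.

The difficulty is that fast switching does not average out on the boundary. It generates high frequency waves whose energy does not tend to zero. Our starting point is that these waves travel along rays \emph{normal} to the boundary, and that a normal ray visits the same places in its past and in its future. We may therefore deal with them either earlier or later, and this choice allows us to sort them according to the portion on which they arrive.

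We use the following notation and assumptions.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded domain of class $C^\infty$, whose boundary has no contact of infinite order with its tangent lines; $\nu$ is the exterior unit normal. The measure of a subset $E$ of $\R$, $\Omega$, $\bd$ or $\bd\times\R$ is denoted by $|E|$.
\item A \emph{ray} is the projection of a generalized bicharacteristic \cite{MS}, travelled at unit speed. Under our assumption it is determined by its initial position and direction. A contact of a ray with $\bd$ is \emph{nondiffractive} unless it is a tangency near which the tangent line stays in $\overline\Omega$.
\item $\Gamma_1,\dots,\Gamma_m$, $m\ge2$, are open subsets of $\bd$, and $\Gamma$ is their union. We say that $\Gamma$ satisfies the \emph{geometric control condition in time $T_0$} if every ray has a nondiffractive contact with $\Gamma$ in every open time interval of length $T_0$.
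\item A \emph{switching law} is a measurable map $\sigma:(0,T)\to\{1,\dots,m\}$. We set
\[
\Sigma_\sigma:=\bigcup_{t\in(0,T)}\Gamma_{\sigma(t)}\times\{t\}\,.
\]
\end{itemize}

\begin{definition}[Switching control]
A switching control with law $\sigma$ is a function $v\in L^2(\bd\times(0,T))$ which vanishes outside $\Sigma_\sigma$. It steers $(w_0,w_1)$ to $(z_0,z_1)$, both in $L^2(\Omega)\times H^{-1}(\Omega)$, if the weak solution of
\begin{equation}\label{e:control}
\begin{cases}
w_{tt}-\Delta w=0 &\text{in }\Omega\times(0,T)\,,\\
w=v &\text{on }\bd\times(0,T)\,,\\
(w,w_t)=(w_0,w_1) &\text{at }t=0\,,
\end{cases}
\end{equation}
satisfies $(w,w_t)=(z_0,z_1)$ at $t=T$.
\end{definition}

The adjoint problem is
\begin{equation}\label{e:free}
u_{tt}-\Delta u=0\ \text{ in }\Omega\times\R\,,\qquad u=0\ \text{ on }\bd\times\R\,.
\end{equation}
Let $H$ be the Hilbert space of its real solutions with data in $H^1_0\times L^2$, with the conserved norm $\Vert u\Vert^2=\int_\Omega(|\nabla u|^2+u_t^2)\,dx$. The map $u\mapsto\dn u$ is continuous from $H$ to $L^2_{\rm loc}(\bd\times\R)$, see \cite{Lions}. By the definition of weak solution, $v$ steers $(w_0,w_1)$ to $(z_0,z_1)$ if and only if, for all $u\in H$,
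\begin{multline}\label{e:dual}
\int_{\bd\times(0,T)} v\,\dn u=\langle z_0,u_t(T)\rangle-\langle z_1,u(T)\rangle\\
-\langle w_0,u_t(0)\rangle+\langle w_1,u(0)\rangle\,.
\end{multline}

\begin{definition}[Exact observability, compact seminorms]
Problem \eqref{e:free} is exactly observable from a measurable set $\Sigma\subset\bd\times(0,T)$ if $\Vert u\Vert^2\le C\int_\Sigma|\dn u|^2$ for some $C$ and all $u\in H$. A seminorm $[\,\cdot\,]$ on $H$ is called compact if $[u]\le\Vert u\Vert$ and if $[u_n]\to0$ whenever $u_n\rightharpoonup0$.
\end{definition}

By \eqref{e:dual}, exact observability from $\Sigma$ holds if and only if every state can be steered to rest by a control in $L^2(\Sigma)$. We shall use two results from \cite[Sections 2 and 3]{BLR}.

\begin{theorem}[Bardos, Lebeau and Rauch]\label{t:BLR}
\mbox{}
\begin{itemize}
\item[i)] If $\Gamma$ satisfies the geometric control condition in time $T_0$, there is $C_0$ such that $\Vert u\Vert^2\le C_0\int_{\Gamma\times I}|\dn u|^2$ for all $u\in H$ and all intervals $I$ of length $T_0$.
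\item[ii)] Let $u$ solve \eqref{e:free} with data in $L^2\times H^{-1}$. Let $\varrho,\varrho'\in T^*(\bd\times\R)\setminus0$ lie on the same generalized bicharacteristic, with $\varrho$ hyperbolic and $\varrho'$ nondiffractive. If $\dn u$ is microlocally $L^2$ at $\varrho'$, then it is microlocally $L^2$ at $\varrho$.
\end{itemize}
\end{theorem}

Part ii) combines the lifting lemma of \cite{BLR}, which gives $u\in H^1$ at $\varrho'$, the propagation of $H^1$ regularity, and the regularity of the traces at a hyperbolic point; see also \cite{MS} and \cite[Chapter 24]{Hor}.

For $x\in\bd$, the \emph{normal ray} $\gamma_x$ is the ray such that $\gamma_x(r)=x-|r|\nu(x)$ for small $|r|$. We write
\[
(x,t)\jump(y,t+r)
\]
if $\gamma_x(r)=y\in\bd$ and this contact is nondiffractive; here $r$ may have either sign. By uniqueness $\gamma_x(-r)=\gamma_x(r)$. Hence, if $\Gamma$ satisfies the geometric control condition in time $T_0$, then for all $x\in\bd$ and $R\in\R$ there are $y\in\Gamma$ and $r$ with $|r-R|<T_0/2$ such that
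\begin{equation}\label{e:twosided}
(x,t)\jump(y,t+r)\quad\text{and}\quad(x,t)\jump(y,t-r)\qquad\text{for all }t\,.
\end{equation}

We call \emph{oscillating in $U\subset\bd\times\R$} a sequence of the form
\[
f_n(x,t)=\sum_{i=1}^{i_0}\phi_i(x,t)\,h_i(nt)\,,
\]
where the $\phi_i\in L^2$ vanish outside $U$, and the $h_i$ are bounded, $1$-periodic and of mean zero. The next estimate is our basic tool.

\begin{lemma}[An estimate along normal rays]\label{l:normal}
Let $p\jump q$, and let $V\subset\bd\times\R$ be a bounded open neighbourhood of $q$. There are an open neighbourhood $U$ of $p$ and a constant $M$ such that
\begin{equation}\label{e:normal}
\Big|\int f_n\,\dn u_n\Big|\le M\Vert f_n\Vert_{L^2}\Vert\dn u_n\Vert_{L^2(V)}+o(1)\,,
\end{equation}
whenever $f_n$ is oscillating in $U$ and $u_n\rightharpoonup0$ in $H$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\Vert u\Vert_{-1}$ be the norm of the data of $u$ in $L^2\times H^{-1}$. A solution with such data is the time derivative of an element of $H$, so $\dn u\in H^{-1}_{\rm loc}$ depends continuously on them. Thus the solutions with $\dn u|_V\in L^2(V)$ form a Banach space $X$, with norm $\Vert u\Vert_{-1}+\Vert\dn u\Vert_{L^2(V)}$.

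The covectors $(p,\pm dt)$ are hyperbolic, and the bicharacteristics through them project onto the normal ray from $p$. By Theorem \ref{t:BLR} ii), $\dn u$ is microlocally $L^2$ at $(p,\pm dt)$ for every $u\in X$. Choose pseudodifferential operators $A_k$ of order zero on $\bd\times\R$, with compactly supported kernels, which equal the identity microlocally near $(p,\pm dt)$ and whose essential supports shrink to these two half-lines. The sets $\{u\in X:\Vert A_k\dn u\Vert_{L^2}\le l\}$, with $k,l\ge1$ integers, are closed, convex and symmetric, and they cover $X$. By Baire's theorem one of them is a neighbourhood of $0$. So, for some $A=A_k$ and some $M$,
\begin{equation}\label{e:A}
\Vert A\dn u\Vert_{L^2}\le M\big(\Vert\dn u\Vert_{L^2(V)}+\Vert u\Vert_{-1}\big)\,,\qquad u\in X\,.
\end{equation}

\textbf{Step 2.} Take $U$ so small that $A$, and hence its transpose $A^t$, is microlocally the identity near $\overline U\times\{\pm dt\}$. Then $\Vert f_n-A^tf_n\Vert_{L^2}\to0$ if $f_n=\phi\,e^{2\pi iknt}$, with $\phi\in C_c^\infty(U)$ and $k\ne0$. By density the same is true of every sequence oscillating in $U$, because $A^t$ is bounded on $L^2$ and $\Vert\phi\,h(nt)\Vert_{L^2}\to\Vert\phi\Vert_{L^2}\Vert h\Vert_{L^2(0,1)}$. Therefore
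\[
\int f_n\,\dn u_n=\int f_n\,A\dn u_n+o(1)\,.
\]
Since $\Vert u_n\Vert_{-1}\to0$, \eqref{e:normal} follows from \eqref{e:A}.
\end{proof}

\section{SWITCHING OBSERVATION}
In this section $\Gamma$ satisfies the geometric control condition in time $T_0$. We shall reserve a set of times $J_j$ for each portion $\Gamma_j$, and switch only in a further set $I$. The oscillations created in $I$ are passed on along normal rays until they reach a set $\Gamma_j\times J_j$.

\begin{definition}[Relay]
A relay in a time interval consists of pairwise disjoint open subsets $I,J_1,\dots,J_m$ of that interval (some $J_j$ may be empty), a closed interval $I_*\subset I$ of length $T_0$, and a continuous function $\kappa:I\to\R$, with the following property. Every $p_0\in\bd\times I_*$ is the origin of a chain $p_0\jump p_1\jump\dots\jump p_n$, where $n\ge1$ and $p_i=(x_i,t_i)$, such that
\begin{gather*}
p_1,\dots,p_{n-1}\in\Gamma\times I\,,\qquad\kappa(t_0)<\dots<\kappa(t_{n-1})\,,\\
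p_n\in\mathcal P:=\bigcup_{j=1}^m\Gamma_j\times J_j\,.
\end{gather*}
A switching law is \emph{adapted} to the relay if $\sigma=j$ on $J_j$ for each $j$.
\end{definition}

\begin{theorem}[Switching observability]\label{t:main}
Let $\Gamma$ satisfy the geometric control condition in time $T_0$. Suppose that
\begin{equation}\label{e:time}
T\ge240\,m\,T_0\,,
\end{equation}
or, more generally, that there is a relay in $(0,T)$. Then there is a constant $C$ with the following property. For every compact seminorm $[\,\cdot\,]$ there is a switching law $\sigma$ such that
\begin{equation}\label{e:main}
[u]^2\le C\int_0^T\!\!\int_{\Gamma_{\sigma(t)}}|\dn u|^2\,d\Gamma\,dt\qquad\text{for all }u\in H\,.
\end{equation}
\end{theorem}

\begin{proof}
We postpone two lemmas. Lemma \ref{l:relay} shows that \eqref{e:time} implies the existence of a relay, which we now fix. Lemma \ref{l:fast} is used in Step 2.

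\textbf{Step 1.} We arrange the relay into finitely many levels. Given a chain $p_0\jump\dots\jump p_n$, put $U_n=\mathcal P$. For $i=n-1,\dots,0$, let $U_i$ be the neighbourhood of $p_i$ given by Lemma \ref{l:normal} with $V=U_{i+1}$. We take these neighbourhoods so small that $U_i\Subset\bd\times I$, that $U_i\subset\Gamma\times I$ if $i\ge1$, and that
\[
\sup_{U_i}\kappa<\inf_{U_{i+1}}\kappa\,,\qquad 0\le i\le n-2\,.
\]
We keep finitely many chains, whose sets $U_0$ cover the compact set $\bd\times I_*$. Let $\mathcal U$ be the union of all their sets $U_i$ with $i<n$. After an increasing affine change of $\kappa$, all the gaps in the last display are at least $1$, and $1\le\kappa<N+1$ on $\mathcal U$ for some integer $N$. For $l=1,\dots,N$ define
\[
I_l=\{t\in I:\ l\le\kappa(t)<l+1\}\,,\qquad S_l=\mathcal U\cap(\Gamma\times I_l)\,.
\]
Put $S_{N+1}=\mathcal P$, $S=S_1\cup\dots\cup S_{N+1}$, and
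\[
R_l(u)=\int_{S_l\cup\dots\cup S_{N+1}}|\dn u|^2\,,\qquad Q_\sigma(u)=\int_{S\cap\Sigma_\sigma}|\dn u|^2\,.
\]
If $U_i$ meets $S_l$, $l\le N$, then $U_{i+1}\subset S_{l+1}\cup\dots\cup S_{N+1}$. We split $S_l$ into finitely many measurable pieces, each contained in some $U_i$, and add the estimates \eqref{e:normal}. This gives a constant $M$ such that, for $l\le N$,
\begin{equation}\label{e:level}
\Big|\int f_n\,\dn u_n\Big|\le M\Vert f_n\Vert_{L^2}\,R_{l+1}(u_n)^{1/2}+o(1)\,,
\end{equation}
whenever $f_n$ is oscillating in $S_l$ and $u_n\rightharpoonup0$. Moreover $S\supset\Gamma\times I_*$, and $\mathcal P\subset\Sigma_\sigma$ if $\sigma$ is adapted. By Theorem \ref{t:BLR} i), for such $\sigma$,
\begin{equation}\label{e:ends}
\Vert u\Vert^2\le C_0R_1(u)\,,\qquad R_{N+1}(u)\le Q_\sigma(u)\,.
\end{equation}

\textbf{Step 2.} Let $0<\delta<1$. With the function $\beta'$ of Lemma \ref{l:fast}, set
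\[
\beta_{N+1}=\delta\,,\qquad\beta_l=\beta'(\beta_{l+1},\delta)\,,\qquad\eta(\delta)=\beta_1/C_0\le\delta/C_0\,.
\]
These numbers depend neither on the law nor on the seminorm. Suppose that, for some $c>0$ and some adapted $\sigma$,
\begin{equation}\label{e:before}
c\,[u]^2\le Q_\sigma(u)+\eta(\delta)\Vert u\Vert^2\,,\qquad u\in H\,.
\end{equation}
By \eqref{e:ends}, $c[u]^2\le Q_\sigma(u)+\beta_1R_1(u)$. Given any $\eta'>0$, apply Lemma \ref{l:fast} for $l=1,\dots,N$ in turn, with $\beta=\beta_{l+1}$, $\eps=(l-1)\eta'/N$ and $\eps'=l\eta'/N$. We obtain an adapted law $\sigma'$ with $|\{\sigma'\ne\sigma\}|\le2N\delta T$ and
\[
(1-\delta)^Nc\,[u]^2\le Q_{\sigma'}(u)+\delta R_{N+1}(u)+\eta'\Vert u\Vert^2\,.
\]
We use \eqref{e:ends} again and multiply by $1-\delta$, to get
\begin{equation}\label{e:after}
(1-\delta)^{N+1}c\,[u]^2\le Q_{\sigma'}(u)+\eta'\Vert u\Vert^2\,,\qquad u\in H\,.
\end{equation}

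\textbf{Step 3.} Let $\delta_k=2^{-k}$, $c_1=\eta(\delta_1)$ and $c_{k+1}=(1-\delta_k)^{N+1}c_k$. Then $c_k$ decreases to a number $c_\infty>0$ which is independent of the seminorm. Since $[u]\le\Vert u\Vert$, the inequality
\begin{equation}\label{e:induction}
c_k[u]^2\le Q_{\sigma_k}(u)+\eta(\delta_k)\Vert u\Vert^2\,,\qquad u\in H\,,
\end{equation}
holds for $k=1$ with any adapted law $\sigma_1$. By Step 2 with $\eta'=\eta(\delta_{k+1})$, we find inductively adapted laws $\sigma_k$ which satisfy \eqref{e:induction} and $|\{\sigma_{k+1}\ne\sigma_k\}|\le2N\delta_kT$. By the Borel--Cantelli lemma, for almost every $t$ the sequence $\sigma_k(t)$ is eventually equal to a value $\sigma(t)$. For fixed $u$, dominated convergence gives $Q_{\sigma_k}(u)\to Q_\sigma(u)$. Thus $c_\infty[u]^2\le Q_\sigma(u)$, which implies \eqref{e:main}.
\end{proof}

We turn to the two lemmas. The first uses the notation of Step 1, and moves a remainder from one level to the next.

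\begin{lemma}[Fast switching]\label{l:fast}
For $\beta,\delta\in(0,1)$ there is $\beta'=\beta'(\beta,\delta)\in(0,\beta]$, depending otherwise only on $M$ and $m$, with the following property. Let $[\,\cdot\,]$ be a compact seminorm, $1\le l\le N$, $c>0$ and $0\le\eps<\eps'$. If $\sigma$ is adapted and
\begin{equation}\label{e:hyp}
c\,[u]^2\le Q_\sigma(u)+\beta'R_l(u)+\eps\Vert u\Vert^2\,,\qquad u\in H\,,
\end{equation}
then there is an adapted law $\sigma'$ such that $|\{\sigma'\ne\sigma\}|\le2\delta T$ and
\begin{equation}\label{e:concl}
(1-\delta)c\,[u]^2\le Q_{\sigma'}(u)+\beta R_{l+1}(u)+\eps'\Vert u\Vert^2\,,\qquad u\in H\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $K=M^2/\beta$. Choose $\theta\in(0,\delta)$, and then $\beta'$, so that
\[
\frac{1-\theta}{1+K\theta}\ge1-\frac\delta2\,,\qquad
\beta'=\min\Big\{\beta,\ \frac\delta2,\ \frac{\theta}{m(1+K)}\Big\}\,.
\]
Define $\sigma_n(t)=j$ if $t\in I_l$ and the fractional part of $nt$ lies in $[(j-1)\theta/m,\,j\theta/m)$, for $j=1,\dots,m$. At all other times let $\sigma_n(t)=\sigma(t)$. These laws are adapted, and $|\{\sigma_n\ne\sigma\}|\le2\delta T$ for large $n$. We claim that if $u_n\rightharpoonup u$ in $H$, possibly along a subsequence of the indices, then
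\begin{equation}\label{e:liminf}
\liminf\big(Q_{\sigma_n}(u_n)+\beta R_{l+1}(u_n)\big)\ge(1-\delta)Q_\sigma(u)+\beta'R_l(u)\,.
\end{equation}

Let $\chi_n,\chi$ be the indicator functions of $\Sigma_{\sigma_n},\Sigma_\sigma$. On $S_l$, the sequence $\chi_n$ converges weakly-$*$ in $L^\infty$ to
\[
\rho=(1-\theta)\chi+\frac\theta m\sum_{j=1}^m\mathbf 1_{\Gamma_j}\,.
\]
Here $\theta/m\le\rho\le1$, because $S_l\subset\Gamma\times I_l$, and $\rho\ge1-\theta$ where $\chi=1$. Write $g_n=\dn u_n$ and $g=\dn u$. For $\psi\in L^2(S_l)$, the sequence $f_n=(\chi_n-\rho)\psi$ is oscillating in $S_l$. Since $\chi_n^2=\chi_n$, we have $\Vert f_n\Vert_{L^2}^2\to\int_{S_l}\rho(1-\rho)\psi^2$. From $g_n^2\ge2\psi g_n-\psi^2$ we get
\[
\int_{S_l}\chi_ng_n^2\ge\int_{S_l}\rho\,(2\psi g-\psi^2)+2\int_{S_l}f_n(g_n-g)+o(1)\,.
\]
By \eqref{e:level} and Young's inequality,
\[
2\Big|\int_{S_l}f_n(g_n-g)\Big|\le K\int_{S_l}\rho(1-\rho)\psi^2+\beta R_{l+1}(u_n-u)+o(1)\,.
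\]
Also $R_{l+1}(u_n)=R_{l+1}(u)+R_{l+1}(u_n-u)+o(1)$. We combine these three relations and choose $\psi=g/(1+K(1-\rho))$. The result is
\[
\liminf\Big(\int_{S_l}\chi_ng_n^2+\beta R_{l+1}(u_n)\Big)\ge\int_{S_l}\frac{\rho\,g^2}{1+K(1-\rho)}+\beta R_{l+1}(u)\,.
\]
By the choice of $\theta$ and $\beta'$, the coefficient of $g^2$ is at least $(1-\delta)\chi+\beta'$. On $S\setminus S_l$ we have $\chi_n=\chi$, and we use weak lower semicontinuity. This proves \eqref{e:liminf}.

Suppose now that \eqref{e:concl} fails with $\sigma'=\sigma_n$ for infinitely many $n$, at vectors $u_n$ of norm one. Along a subsequence $u_n\rightharpoonup u$, with $\Vert u\Vert\le1$ and $[u_n]\to[u]$. By \eqref{e:liminf} and \eqref{e:hyp},
\begin{align*}
(1-\delta)c\,[u]^2&\ge(1-\delta)Q_\sigma(u)+\beta'R_l(u)+\eps'\\
&\ge(1-\delta)\big(c\,[u]^2-\eps\big)+\eps'\,,
\end{align*}
which contradicts $\eps'>\eps$.
\end{proof}

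\begin{lemma}[Existence of relays]\label{l:relay}
There is a relay in $(0,T)$ if $T\ge240\,mT_0$. If $m=2$, it is enough that $T>5T_0$.
\end{lemma}

\begin{proof}
We measure time in units of $T_0$, and translate it so that $I_*=[-1/2,1/2]$.

\textbf{Step 1.} Let $m=2$ and $\eps>0$. Take $I=(-\frac12-\eps,\frac12+\eps)$, $J_1=(\frac12+\eps,\frac52+\eps)$, $J_2=-J_1$ and $\kappa=0$. Given $(x,t)\in\bd\times I_*$, apply \eqref{e:twosided} with $R=\frac32+\eps$. If $y\in\Gamma_1$ we move forward, to $(y,t+r)\in\Gamma_1\times J_1$. Otherwise we move backward, to $(y,t-r)\in\Gamma_2\times J_2$.

\textbf{Step 2.} For general $m$, we encode the final portion by $k=\lceil\log_2m\rceil$ signs, and insert further moves to keep the errors in time bounded. For $i=1,\dots,k$, let $a_i=12$ if $i$ is odd, $a_i=24$ if $i$ is even, and $b_i=60\cdot2^{k-i}$. Put
\[
\mathcal C_0=\{0\}\,,\qquad\mathcal C_i=\{s_1b_1+\dots+s_ib_i:\ s_1,\dots,s_i=\pm1\}\,.
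\]
For $i\ge1$ the set $\mathcal C_i$ consists of $2^i$ odd multiples of $b_i$, so the $\mathcal C_i$ are disjoint subsets of $60\Z$. Define $W_0=(-6,6)$ and
\begin{gather*}
W_{3i-2}=\mathcal C_{i-1}+\{\pm a_i\}+W_0\,,\qquad W_{3i-1}=\mathcal C_i+\{\pm a_i\}+W_0\,,\\
W_{3i}=\mathcal C_i+W_0\,.
\end{gather*}
These sets are pairwise disjoint, since the centres of their intervals are distinct multiples of $12$. They lie in an interval of length $120\cdot2^k<240\,m$. Let $I=W_0\cup\dots\cup W_{3k-1}$ and $\kappa=l$ on $W_l$. Choose distinct $c^1,\dots,c^m\in\mathcal C_k$, and let $J_j=c^j+W_0$.

\textbf{Step 3.} Given $(x_0,t_0)\in\bd\times I_*$, apply \eqref{e:twosided} $3k$ times, each time from the point just reached, with $R=a_i+2,\ b_i,\ a_i$ for $i=1,\dots,k$. We obtain points $x_1,\dots,x_{3k}\in\Gamma$ and lengths $r_i,r_i',r_i''$ with
\[
|r_i-a_i-2|<\tfrac12\,,\qquad|r_i'-b_i|<\tfrac12\,,\qquad|r_i''-a_i|<\tfrac12\,.
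\]
The points and the lengths do not depend on the directions in time of the moves, which we are still free to choose. Let $j$ be such that $x_{3k}\in\Gamma_j$. Write $c^j=s_1b_1+\dots+s_kb_k$, and put $c_0=0$, $c_i=s_1b_1+\dots+s_ib_i$.

Suppose that $t_{3i-3}=c_{i-1}+e$ with $|e|\le3$, as is the case for $i=1$. Put $e'=e+s_i(r_i'-b_i)$, so that $|e'|<7/2$. Let $\tau=-1$ if $e'\ge0$, and $\tau=1$ otherwise. We make the moves $\tau r_i$, $s_ir_i'$ and $-\tau r_i''$, which lead to the times
\begin{align*}
t_{3i-2}&=c_{i-1}+\tau a_i+\big(e+\tau(r_i-a_i)\big)\,,\\
t_{3i-1}&=c_i+\tau a_i+\big(e'+\tau(r_i-a_i)\big)\,,\\
t_{3i}&=c_i+\big(e'+\tau(r_i-r_i'')\big)\,.
\end{align*}
The first two brackets have modulus less than $6$. The last has modulus at most $3$, since $1<r_i-r_i''<3$. By induction $t_l\in W_l$ for all $l$, and $t_{3k}\in J_j$.
\end{proof}

\subsection{From observation to control}
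\begin{corollary}[Switching controllability]\label{c:control}
Under the assumptions of Theorem \ref{t:main}, the following holds in time $T$.
\begin{itemize}
\item[i)] For every compact set $\mathcal K\subset L^2(\Omega)\times H^{-1}(\Omega)$ there is a law $\sigma$ such that any state of $\mathcal K$ can be steered to any other by a switching control $v$ with law $\sigma$. Moreover $\Vert v\Vert_{L^2}\le2\sqrt C\,r$, where $r$ is the largest norm of an element of $\mathcal K$. In particular, any two states can be joined by a switching control.
\item[ii)] There is one law $\sigma$ with which any two states in $H^s(\Omega)\times H^{s-1}(\Omega)$ can be joined, for every $0<s<1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\ell(u)$ be the right hand side of \eqref{e:dual}, and suppose that $|\ell(u)|\le B[u]$. By \eqref{e:main}, the functional $\dn u|_{\Sigma_\sigma}\mapsto\ell(u)$ is well defined and has norm at most $B\sqrt C$. By the theorems of Hahn--Banach and Riesz it is represented by some $v\in L^2(\Sigma_\sigma)$ with the same bound, and $v$ satisfies \eqref{e:dual}.

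For i), take $B=2r$ and $[u]=\sup|\ell(u)|/(2r)$, the supremum being over all pairs of states in $\mathcal K$. This seminorm is compact, because these functionals form a compact subset of the dual of $H$.

For ii), take $[u]=\Vert(\log(e+\sqrt{-\Delta}))^{-1}u\Vert$, where $\Delta$ is the Dirichlet Laplacian. For states in $H^s\times H^{s-1}$, $|\ell(u)|$ is bounded by a multiple of $\Vert(-\Delta)^{-s/2}u\Vert$, and hence by a multiple of $[u]$.
\end{proof}

\section{FAILURE OF EXACT OBSERVATION}
The constant in \eqref{e:main} does not depend on the seminorm. It is then natural to try to replace $[u]$ by $\Vert u\Vert$, or to use only finitely many switchings, as in \cite{AAL1}. In this section we show that both are impossible in general.

\begin{theorem}[No law for all the data]\label{t:counter}
Let $d\ge3$. There are a smooth bounded convex domain $\Omega\subset\R^d$ with positive principal curvatures, and two open sets $\Gamma_1,\Gamma_2\subset\bd$ whose union contains a multiplier region and satisfies the geometric control condition, such that:
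\begin{itemize}
\item[i)] for no $T$ and no switching law $\sigma$ is \eqref{e:free} exactly observable from $\Sigma_\sigma$;
\item[ii)] the states which can be steered to rest, in some time and by some switching control whose law has finitely many jumps, form a meagre subset of $L^2(\Omega)\times H^{-1}(\Omega)$.
\end{itemize}
\end{theorem}

We need a standard consequence of the construction of Gaussian beams.

\begin{lemma}\label{l:beam}
Let $d\ge2$ and let $\Sigma\subset\bd\times(0,T)$ be measurable. Suppose that a ray meets $\bd\times[0,T]$ only at finitely many points $p_i$, transversally, and that $\Sigma$ has Lebesgue density zero at each $p_i$. Then \eqref{e:free} is not exactly observable from $\Sigma$.
\end{lemma}

\begin{proof}
Reflected Gaussian beams along the ray \cite{Ralston} give complex solutions $u_h$ of \eqref{e:free} with the following properties as $h\to0$. First, $\Vert u_h\Vert\to1$. Second, up to an error which tends to zero in $L^2(\bd\times(0,T))$, $\dn u_h(p)$ is bounded by $Ch^{-d/4}\sum_ie^{-c|p-p_i|^2/h}$. As $\bd\times\R$ has dimension $d$, the assumption on the density gives $\int_\Sigma|\dn u_h|^2\to0$.
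\end{proof}

We shall construct two boundary points $F_+$ and $F_-$ which rays can visit in any prescribed order, always at the same instants. The idea of realizing a shift by mirrors in space goes back to \cite{Moore,RTY}. Refocusing a pencil by a mirror of constant optical length is classical; see \cite{PTT} for related constructions.

\begin{proof}[Proof of Theorem \ref{t:counter}]
\textbf{Step 1.} We construct two mirrors which refocus a pencil of rays. Let $P_0,P_1,P_2$ be the vertices of an equilateral triangle inscribed in a great circle of the unit sphere. It is a periodic ray of the unit ball, with sides $L=\sqrt3$. We describe directions close to that of $P_1-P_0$ by their orthogonal projection $\xi\in(P_1-P_0)^\perp\simeq\R^{d-1}$, taking the first coordinate axis in the plane of the triangle.

Recall the linearized billiard flow. The transversal displacement and its derivative $(Y,Y')$ become $(Y+LY',Y')$ along a side, and $(Y,Y'-\Theta Y)$ at a reflection, the transversal spaces being identified by the reflection itself. Here $\Theta Y\cdot Y=2\cos\vartheta\,\mathrm{II}(\tilde Y,\tilde Y)$, where $\vartheta$ is the angle of incidence, $\mathrm{II}$ is the second fundamental form, and $\tilde Y$ is the projection of $Y$ on the tangent space along the ray. Thus $\mathrm{II}\mapsto\Theta$ is a bijection between positive definite forms.

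Let $A=\mathrm{diag}(4,\frac14,\dots,\frac14)$. As the first mirror we take a germ of hypersurface tangent to the sphere at $P_1$, with $L\Theta_1=2+A$. The variation which starts from $P_0$ as $(0,\xi)$ then arrives at $P_2$ as $(-LA\xi,-(1+A)\xi)$. Since $A$ is invertible, for $F$ near $P_0$ and $y$ near $P_2$ there is a unique broken ray close to $P_0P_1P_2$ which goes from $F$ to $y$ by way of the first mirror. Its length $S_F(y)$ is smooth in $(F,y)$, and $\nabla S_F(y)$ is its direction at $y$. For $F,F'$ near $P_0$, consider near $P_2$ the hypersurface
\[
\mathcal M(F,F')=\{y:\ S_F(y)+|y-F'|=3L\}\,.
\]
It depends smoothly on $(F,F')$. Its normal is parallel to the difference of the unit vectors $\nabla S_F(y)$ and $(F'-y)/|F'-y|$. Hence it reflects the rays of the pencil from $F$ to the point $F'$, which they reach after a total time exactly $3L$.

As the second mirror we take $\mathcal M(P_0,P_0)$, which is tangent to the sphere at $P_2$. Since the pencil refocuses at $P_0$, after this reflection $Y'=A\xi$. That is, $-(1+A)+L\Theta_2A=A$, and so $L\Theta_2=2+A^{-1}$ is positive definite.

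We glue both germs into the unit sphere, within small neighbourhoods of $P_1$ and $P_2$. If $f_0(y)$ and $f_1(y)$ describe the sphere and the germ as convex graphs over their common tangent plane, we take $f_0+\zeta(f_1-f_0)$. Here $\zeta$ is a logarithmic cutoff, equal to $1$ near $0$, with $|y||\nabla\zeta|+|y|^2|\nabla^2\zeta|$ uniformly small. The Hessian is $(1-\zeta)f_0''+\zeta f_1''$ up to a small error, so the resulting domain $\Omega_0$ has positive curvatures.

Put $x_0=-3P_0$. At $P_1$ and $P_2$ we have $(x-x_0)\cdot\nu=-1/2$. Let $D$ be the union of two small closed balls centred at these points, such that $(x-x_0)\cdot\nu<0$ on $D\cap\partial\Omega_0$.

\textbf{Step 2.} We compute the return map of the directions. Let a ray leave $P_0$ with direction $\xi$, come back by way of the two mirrors, and be reflected at $P_0$ by a plane with unit normal $n$. Call $\Phi_n(\xi)$ its new direction. The product of the three reflections of the triangle reverses the first axis and fixes the others. Hence, for $n_-=P_0$,
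\[
\Phi_{n_-}(\xi)=\Lambda\xi+O(|\xi|^2)\,,\qquad\Lambda=\mathrm{diag}(-4,\tfrac14,\dots,\tfrac14)\,.
\]
Let $b=(1,1,0,\dots,0)\in\R^{d-1}$; here we use $d\ge3$. For small $\eps>0$ there is $n_+=n_-+O(\eps)$ such that $\Phi_{n_+}(0)=2\eps b$. In the coordinate $z$ defined by $\xi=\eps(z+(1-\Lambda)^{-1}b)$, the maps $\Phi_{n_\pm}$ read
\[
z\mapsto\Lambda z\pm b+O(\eps)\,,
\]
uniformly on bounded sets. For $\omega,\omega'=\pm1$ consider the four disjoint boxes
\[
Z_{\omega\omega'}=\Big\{|z^1-\tfrac{\omega'}4|\le\tfrac18\,,\ \ |z^2-\omega|\le\tfrac12\,,\ \ |z^l|\le\tfrac12\ \text{ for }l\ge3\Big\}\,.
\]
Let $B'$ be the open ball of radius $2$ centred at $P_0-2n_+$. We fix $\eps$ so small that:
\begin{itemize}
\item on the boxes, each component of the error $O(\eps)$ is at most $1/16$ in modulus;
\item the rays from $P_0$ with directions in the boxes hit both mirrors in the interior of $D$, and their traces on the second mirror are four disjoint compact sets $K_{\omega\omega'}$ (recall that $A$ is invertible);
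\item $\overline{\Omega_0}\setminus B'$ lies in a small neighbourhood of $P_0$, in which $\Omega_0$ coincides with the unit ball.
\end{itemize}

\textbf{Step 3.} We split the point $P_0$. The convex domain $\Omega_0\cap B'$ has an edge through $P_0$, where two spherical faces with normals $n_-$ and $n_+$ meet. Pick points $F_-$ and $F_+$ in the interior of these faces, close to $P_0$. We round off the edge by means of a regularized maximum of the defining functions $|x|^2-1$ and $|x-P_0+2n_+|^2-4$. Its Hessian is positive definite. If the regularization is fine enough, the boundary does not change near $F_\pm$, nor away from the edge.

Next we fix cutoff functions with disjoint supports on the second mirror, equal to $1$ near the sets $K_{\omega\omega'}$. Interpolating between graphs, we use them to replace this mirror by $\mathcal M(F_\omega,F_{\omega'})$ near $K_{\omega\omega'}$. The modification tends to zero in $C^2$ as $F_\pm\to P_0$, while the normals at $F_\pm$ tend to $n_\pm$.

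For $F_\pm$ close enough to $P_0$ we thus obtain a smooth convex domain $\Omega$ with positive curvatures, such that $(x-x_0)\cdot\nu<0$ on $D\cap\bd$, and with the following property. A ray which leaves $F_\omega$ with direction $z\in Z_{\omega\omega'}$ is reflected twice in the interior of $D$, reaches $F_{\omega'}$ after time $3L$, and leaves it with direction
\begin{equation}\label{e:return}
\Lambda z+\omega'b+G_{\omega\omega'}(z)\,.
\end{equation}
Here $G_{\omega\omega'}$ is continuous, and its components are at most $1/8$ in modulus.

\textbf{Step 4.} Every itinerary occurs. Let $(\omega_k)_{k\in\Z}$ be any sequence of signs, and write $G_k=G_{\omega_k\omega_{k+1}}$. On the compact convex set $\prod_kZ_{\omega_k\omega_{k+1}}$ define a continuous map $(z_k)\mapsto(\tilde z_k)$ by
\begin{align*}
\tilde z_k^1&=\tfrac14\big(\omega_{k+1}+G_k^1(z_k)-z_{k+1}^1\big)\,,\\
\tilde z_k^l&=\tfrac14z_{k-1}^l+\omega_kb^l+G_{k-1}^l(z_{k-1})\,,\qquad l\ge2\,.
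\end{align*}
It maps this set into itself, because $\frac14(\frac18+\frac38)=\frac18$ and $\frac14\cdot\frac32+\frac18=\frac12$. By the Schauder--Tychonoff theorem it has a fixed point, which is an orbit of \eqref{e:return}. So for every $s\in\R$ there is a ray which is at $F_{\omega_k}$ at time $s+3Lk$ for all $k$, and whose other reflections are in the interior of $D$.

\textbf{Step 5.} Let $D_\pm$ be small disjoint closed balls centred at $F_\pm$, and set
\[
\Gamma_1=\bd\setminus(D\cup D_+)\,,\qquad\Gamma_2=\bd\setminus(D\cup D_-)\,.
\]
Their union $\Gamma=\bd\setminus D$ contains the multiplier region $\{(x-x_0)\cdot\nu>0\}$. The acceleration of a ray $\gamma$ is $-\nu$ times a nonnegative measure carried by the contact times. Hence $(\gamma-x_0)\cdot\dot\gamma$ increases at rate at least $1$ while $\gamma$ avoids $\Gamma$. This quantity is bounded and all contacts are nondiffractive, so $\Gamma$ satisfies the geometric control condition.

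Now let $E_1,E_2\subset(0,T)$ be measurable, with $|E_1\cap E_2|<3L$, and let
\begin{equation}\label{e:overlap}
\Sigma=(\Gamma_1\times E_1)\cup(\Gamma_2\times E_2)\,.
\end{equation}
At almost every time outside $E_1\cap E_2$, one of the sets $E_1,E_2$ has density zero. Since $|E_1\cap E_2|<3L$, there is $s$ such that this happens at all the times $s+3Lk$. Choose $\omega_k=1$ if $E_2$ has density zero at $s+3Lk$, and $\omega_k=-1$ otherwise. Lemma \ref{l:beam} applies to the ray of Step 4, so exact observability from $\Sigma$ fails. Taking $E_j=\sigma^{-1}(j)$ we obtain i).

If $\sigma$ has finitely many jumps, then $\Sigma_\sigma$ is contained in a set \eqref{e:overlap} in which $E_1,E_2$ are finite unions of intervals with rational endpoints, and $|E_1\cap E_2|<3L$. There are countably many such sets $\Sigma$. For each of them, the states steered to rest by controls in $L^2(\Sigma)$ form the range of a bounded operator which is not onto. By the open mapping theorem this range is meagre, and ii) follows.
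\end{proof}

\section{APPLICATIONS}
We now examine how the control time depends on the number of portions. We first show that the linear growth in \eqref{e:time} cannot be improved in general, even if the law depends on the data. Note that the sphere can be covered by $m$ open sets as in the next statement, and that their union then satisfies the geometric control condition in any time $T_0>2$.

\begin{proposition}[Lower bound - Ball case]\label{p:ball}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$, and let $|\Gamma_j|<|\bd|/(m-1)$ for all $j$. If $T<2m$, some state in $L^2(\Omega)\times H^{-1}(\Omega)$ cannot be steered to rest in time $T$ by any switching control.
\end{proposition}

\begin{proof}
We may assume $T>2m-2$. Suppose that every state can be steered to rest. By Baire's theorem there is $B$ such that the states for which this can be done with $\Vert v\Vert_{L^2}\le B$ are dense in some ball. Let $e_n$ be the $n$-th radial Dirichlet eigenfunction, normalized in $L^2$. We can then find $\eps>0$, a state $y_*$ whose components are finite sums of eigenfunctions, and states $y_n$ with
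\begin{equation}\label{e:yn}
y_n-y_*-(\eps e_n,0)\to0\qquad\text{in }L^2\times H^{-1}\,,
\end{equation}
which are steered to rest by switching controls $v_n$ with $\Vert v_n\Vert_{L^2}\le B$. We extend $v_n$ by zero to all times.

\textbf{Step 1.} Let $Y$ be a real normalized spherical harmonic of degree $l$. The normalized eigenfunctions $e_{Y,k}$ with angular part $Y$ have as frequencies the positive zeros of $J_{l+d/2-1}$. By \cite[\S15.53]{Watson} these are
\[
\lambda_{l,k}=\pi\big(k+\tfrac l2+\alpha\big)+O_l(1/k)\,,\qquad\alpha=\tfrac{d-3}4\,.
\]
By Rellich's identity $\dn e_{Y,k}=\pm\sqrt2\,\lambda_{l,k}Y$. The functions $\hat v_{n,Y}(\mu)=\int e^{-i\mu t}v_nY\,d\Gamma\,dt$ are Lipschitz in $\mu\in\R$, uniformly in $n$. Writing $y_n=(w_0,w_1)$, we get from \eqref{e:dual}
\begin{equation}\label{e:moments}
2|\hat v_{n,Y}(\lambda_{l,k})|^2=\langle w_0,e_{Y,k}\rangle^2+\lambda_{l,k}^{-2}\langle w_1,e_{Y,k}\rangle^2\,.
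\end{equation}
The functions
\[
F_n(x,s)=\sum_{k\in\Z}e^{-i\pi\alpha(s+2k)}\,v_n\big((-1)^kx,\,s+2k\big)
\]
are $4$-periodic in $s$ and bounded in $L^2(\bd\times(0,4))$. For $q\in\Z$, a change of variables gives
\begin{align*}
c_n(q,Y)&:=\int_0^4\!\!\int_{\bd}F_n\,Y\,e^{-i\pi qs/2}\,d\Gamma\,ds\\
&=\big(1+(-1)^{l+q}\big)\,\hat v_{n,Y}\big(\pi(\tfrac q2+\alpha)\big)\,.
\end{align*}
For large $q=2k+l$ this equals $2\hat v_{n,Y}(\lambda_{l,k})+O_l(1/k)$. By \eqref{e:yn} and \eqref{e:moments}, for each fixed $Y$, as $n\to\infty$,
\begin{equation}\label{e:tail}
\sum_{q>2n}|c_n(q,Y)|^2\to0\,,\qquad
|c_n(2n,Y)|\to\begin{cases}\sqrt2\,\eps&\text{if }l=0\,,\\0&\text{if }l\ge1\,.\end{cases}
\end{equation}

\textbf{Step 2.} For $T-2m+2<s<2$, only the terms $k=0,\dots,m-2$ contribute to $F_n$. So $F_n(\cdot,s)$ vanishes outside a union of $m-1$ sets of the form $\pm\Gamma_j$. There are finitely many such unions, and each has a complement of positive measure. Passing to a subsequence, we find a set $\mathcal O\subset\bd$ with $|\mathcal O|>0$ and sets $Z_n\subset(0,4)$ with $\inf_n|Z_n|>0$, such that
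\[
f_n(s):=\int_{\mathcal O}F_n(x,s)\,d\Gamma=0\qquad\text{for }s\in Z_n\,.
\]
Approximate $\mathbf 1_{\mathcal O}$ in $L^2$ by finite sums of spherical harmonics. By \eqref{e:tail}, the part of the Fourier series of $f_n$ with $q>2n$ tends to zero in $L^2$, while the coefficient of index $2n$ stays away from zero. Let $h_n$ be $e^{-i\pi ns}$ times the part with $q\le2n$. Then $\overline{h_n}$ is bounded in the Hardy space $H^2$ of $\R/4\Z$, its mean stays away from zero, and $\Vert h_n\Vert_{L^2(Z_n)}\to0$. This contradicts Jensen's inequality, by which
\begin{align*}
4\log\Big|\frac14\int_0^4h_n\Big|&\le\int_0^4\log|h_n|\\
&\le\frac{|Z_n|}2\log\frac{\Vert h_n\Vert^2_{L^2(Z_n)}}{|Z_n|}+\Vert h_n\Vert_{L^1}\to-\infty\,.\qedhere
\end{align*}
\end{proof}

Next we compare the disk with nearby ellipses. For $1\le a<\sqrt2$, and $m$ a multiple of $4$, let
\begin{equation}\label{e:arcs}
\begin{gathered}
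\Omega=\{x\in\R^2:\ x_1^2/a^2+x_2^2<1\}\,,\qquad x(\varphi)=(a\cos\varphi,\sin\varphi)\,,\\
\Gamma_j=\Big\{x(\varphi):\ \Big|\varphi-\frac{2\pi j}m\Big|<\frac{2\pi}{2m-1}\Big\}\,,\qquad j=1,\dots,m\,.
\end{gathered}
\end{equation}
These arcs cover $\bd$, so we may take any $T_0>2a$.

\begin{corollary}[$m$ arcs - Circle case]
Let $a=1$ in \eqref{e:arcs}. The conclusions of Corollary \ref{c:control} hold if $T>2m+2$. If $T<2m$, some state cannot be steered to rest by any switching control.
\end{corollary}

\begin{proof}
The second statement follows from Proposition \ref{p:ball}. For the first, let $\eps>0$, $T_0=2+\eps$, $I=(0,2+3\eps)$, $I_*=[\eps,2+2\eps]$ and $\kappa=0$. Let $J_1,\dots,J_{m/2}$ be consecutive open intervals of length $4+\eps$ following $I$. The normal ray from $x$ visits both $x$ and $-x$ with period $4$, and one of these two points lies in some $\Gamma_j$ with $j\le m/2$. So we have a relay, with chains of one move.
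\end{proof}

On an ellipse we can take advantage of the iteration of normal chords, known in the theory of billiards as the slap map (see \cite{MPS}).

\begin{corollary}[$m$ arcs - Ellipse case]\label{c:ellipse}
Let $1<a<\sqrt2$ in \eqref{e:arcs}. There is a constant $C_a$, independent of $m$, such that the conclusions of Corollary \ref{c:control} hold if
\[
T\ge C_a\log m\,.
\]
On the other hand, if $T\le m$ there is no law $\sigma$ such that \eqref{e:free} is exactly observable from $\Sigma_\sigma$.
\end{corollary}

\begin{proof}
The normal chord from $x(\varphi)$ ends at $x(\varphi')$, where
\begin{gather*}
\cos\varphi'=(1-s/a^2)\cos\varphi\,,\qquad\sin\varphi'=(1-s)\sin\varphi\,,\\
s=2\,\frac{a^{-2}\cos^2\varphi+\sin^2\varphi}{a^{-4}\cos^2\varphi+\sin^2\varphi}\ge2>a^2\,.
\end{gather*}
Consequently
\begin{equation}\label{e:slap}
|\tan\varphi'|=a^2\,\frac{s-1}{s-a^2}\,|\tan\varphi|\ge a^2|\tan\varphi|\,.
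\end{equation}
Take $T_0=3$ and, for a number $\tau\ge6$ to be chosen,
\begin{gather*}
I_*=[0,3]\,,\qquad I=(-1,\tau+1)\,,\qquad\kappa(t)=t\,,\\
J_m=(-8,-1)\,,\qquad J_{m/4}=(\tau+1,\tau+8)\,,
\end{gather*}
the other $J_j$ being empty. The two axes are normal rays with periods less than $6$, and they pass through the centres of $\Gamma_m$ and $\Gamma_{m/4}$ respectively. Transversal reflections depend smoothly on the initial point. So there is $c\in(0,1)$, depending only on $a$, such that:
\begin{itemize}
\item if $|\tan\varphi|\le c/m$ and $t\in I_*$, one move leads from $(x(\varphi),t)$ to $\Gamma_m\times J_m$;
\item if $|\tan\varphi|\ge m/c$ and $\tau-3<t\le\tau$, one move leads from $(x(\varphi),t)$ to $\Gamma_{m/4}\times J_{m/4}$.
\end{itemize}
From a point of $\bd\times I_*$ with $|\tan\varphi|>c/m$, we follow successive normal chords forward in time, up to the last arrival not later than $\tau$. Each chord is shorter than $3$, so we make more than $\tau/3-2$ moves. For $\tau=6+3\log(m/c)/\log a$, \eqref{e:slap} shows that the second case then applies. This gives a relay in an interval of length $\tau+16\le C_a\log m$.

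For the last statement, let $\Sigma'$ be the set of points at which $\Sigma_\sigma$ does not have density zero. Then $|\Sigma'|=|\Sigma_\sigma|\le4\pi aT/(2m-1)$. The set $\Omega\times\mathbf S^1$ of initial conditions of rays has Liouville measure $2\pi^2a$. By Santal\'o's formula \cite{Santalo}, those which lead to a reflection in $\Sigma'$ have measure at most $|\Sigma'|\int_{-\pi/2}^{\pi/2}\cos\vartheta\,d\vartheta=2|\Sigma'|$. If $T\le m$ this is less than $2\pi^2a$, and Lemma \ref{l:beam} applies.
\end{proof}

\begin{remark}
In Corollary \ref{c:ellipse}, with $T=C_a\log m$, the proportion of rays which ever meet $\Sigma_\sigma$ is $O(m^{-1}\log m)$. Nevertheless, with one law, every state in $H^s\times H^{s-1}$, $0<s<1/2$, is steered exactly to rest.
\end{remark}

\section{CONCLUSIONS}
Let $\Omega$ be smooth and without contacts of infinite order, and let the union of the open portions $\Gamma_1,\dots,\Gamma_m$ satisfy the geometric control condition in time $T_0$. We have proved the following.
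\begin{itemize}
\item System \eqref{e:control} can be steered between any two states of $L^2\times H^{-1}$ in time $240\,mT_0$, with one portion active at a time. The measurable switching law can be fixed in advance for any compact set of states, or for all the states in $H^s\times H^{s-1}$, $0<s<1/2$. See Corollary \ref{c:control}.
\item For $d\ge3$ it may happen that no law serves all the states, and that a generic state needs infinitely many switchings, whatever the time. See Theorem \ref{t:counter}.
\item A time proportional to $m$ is necessary for a ball divided into nearly equal portions. For the noncircular ellipses \eqref{e:arcs}, a time proportional to $\log m$ is enough. See Proposition \ref{p:ball} and Corollary \ref{c:ellipse}.
\end{itemize}
Our assumption on $\bd$ is stronger than that of \cite{AAL1}, which allows $C^2$ and convex domains. The proof gives no bound on the speed of switching. We also do not know whether the phenomenon of Theorem \ref{t:counter} can occur in the plane, or when the portions cover the whole boundary.

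\end{document}
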